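# The Number and the Location of Kinks of the Efficient (μ, σ²)-Set in the Markowitz Portfolio Selection Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider portfolios $X=(x_1,\dots,x_n)'$ of $n$ securities, subject to

$$\mathcal AX=B,\qquad X\ge 0. \tag{1.1}$$

Here $\mathcal A$ is an $(m\times n)$-matrix of rank $m<n$, and the first equation is the budget constraint $\sum_j x_j=1$. The solutions form a polytope $P$, assumed nonempty. A portfolio has expected return $\mu(X)=M'X$, with $M'=(\mu_1,\dots,\mu_n)$, and variance $\sigma^2(X)=X'\mathcal CX$. The covariance matrix $\mathcal C$ is always positive definite. Put

$$f(\alpha)=\min\{\sigma^2(X)\mid X\in P,\ \mu(X)=\alpha\}. \tag{1.2}$$

The increasing part of $f$ is the **efficient frontier**. It is convex and consists of finitely many parabolic arcs. An interior point at which it is not differentiable is called a **kink**. Let $K(n,m)$ be the largest possible number of kinks.

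J. Kriens, L.W.G. Strijbosch and J. Vörös (KSV, for short) characterize kinks in terms of the bases met by Markowitz's algorithm. For $m=1$ a kink requires a basis of securities with equal expected returns, so $K(n,1)\le n-2$. For general $m$ their conditions confine the kinks to the **vertex levels**, the values of $\mu$ at the vertices of $P$. By the upper bound theorem of P. McMullen (1970), the largest number of vertices of a polytope of dimension $n-m$ with at most $n$ facets is

$$\Phi(n,m)=\binom{\lfloor (n+m)/2\rfloor}{m}+\binom{\lfloor (n+m-1)/2\rfloor}{m}. \tag{1.3}$$

Hence

$$K(n,m)\le \Phi(n,m)-2. \tag{1.4}$$

This argument ignores that one quadratic function has to make all these vertices efficient, so one might expect a much smaller bound. We construct models that show how little can be gained.

a. For $m\le 3$ equality holds in (1.4). Thus $K(n,2)=\lfloor n^2/4\rfloor-2$, while $K(n,3)$ equals $(n^3-n)/24-2$ for odd $n$ and $(n^3-4n)/24-2$ for even $n$.

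b. For every fixed $m$, $K(n,m)$ is of order $n^m$, as is the bound (1.4).

c. Let $\mathcal C$ have $r$ factors and let the columns of $\binom{\mathcal A}{M'}$ be in general position. For fixed $m$ and $r$ with $m+r\ge2$, the largest number of kinks is of order $n^s$, where $s=\min\{m,\lfloor (m+r)/2\rfloor\}$.

d. Suppose that securities may be repeated, with the same constraint coefficients and expected return but with their own covariances. Then, for every $\mathcal A$, $B$ and $M$, every set of interior vertex levels occurs as the exact set of kinks. Consequently, if $n$ counts the *different* columns of $\binom{\mathcal A}{M'}$, the bound $\Phi(n,m)-2$ is attained for all $m$.

For $m\ge4$ we determine only the order of $K(n,m)$, not its exact value.

Section 2 gives a criterion under which all vertices are efficient. Section 3 proves b and section 4 completes the proof of a. Sections 5 and 6 treat c and d. Section 7 discusses earlier work.

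## 2 Kinks and vertices

We first derive the consequence of the conditions of KSV that we need. The vector of ones is denoted by $\mathbf 1$.

**Lemma 2.1**
Let $X$ be the efficient portfolio at a kink. Then $\mu$ is constant on the smallest face of $P$ containing $X$. In particular every kink is a vertex level, and (1.4) holds.

**Proof**
Otherwise there is a $D$ with $M'D=1$ and $X+tD\in P$ for small $|t|$. Then $f(\mu(X)+t)\le\sigma^2(X+tD)$, with equality at $t=0$. A convex function touched from above by a differentiable function is differentiable at the point of contact. This is a contradiction.

If $P$ contains a strictly positive point, it has dimension $n-m$ and at most $n$ facets, hence at most $\Phi(n,m)$ vertices. In general $P$ is the limit of the polytopes with right-hand side $B+\varepsilon\mathcal A\mathbf 1$, $\varepsilon\downarrow 0$, so the same bound holds. The lowest and highest vertex levels are not kinks. ∎

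Let $q$ be a polynomial of degree at most two and $\mu$ a linear function. We call a vertex $v$ **sharp** for $(q,\mu)$ at $\lambda$ if

$$(\nabla q(v)-\lambda\nabla\mu)'(X-v)>0\qquad\text{for all }X\in P\setminus\{v\}. \tag{2.1}$$

It suffices to check the finitely many vertices $X$. Sharpness therefore survives small changes of $q$, $\mu$ and $\lambda$. The pair $(q,\mu)$ is **complete** if $q$ is convex and every vertex $v$ is sharp at some $\lambda_v$.

**Lemma 2.2**
Let $P$ have $V\ge2$ vertices.
1) If $(\sigma^2,\mu)$ is complete with all $\lambda_v>0$, the frontier has $V-2$ kinks.
2) If some pair $(q,\mu)$ is complete, then the hypothesis of 1) holds for some positive definite $\mathcal C$.

**Proof**
1) Each vertex $v$ minimizes $\sigma^2-\lambda\mu$ on $P$ for an open interval of positive $\lambda$. So $v$ is efficient and $f$ has more than one supporting line at $\mu(v)$. The efficient portfolio at a given level is unique, so the $V$ levels are different. All but two of them are interior, and by lemma 2.1 there are no other kinks.

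2) Add a small multiple of $X'X$ and a large multiple of $\mu$ to $q$. Then all $\lambda_v>0$ and, up to a constant, $q=X'\mathcal HX+2c'X$ with $\mathcal H$ positive definite. The matrix
$$\mathcal C=\mathcal H+c\mathbf 1'+\mathbf 1c'+\kappa\mathbf 1\mathbf 1'$$
is positive definite on $\mathbf 1^\perp$, hence everywhere for large $\kappa$. On $P$, $X'\mathcal CX$ differs from $q$ by a constant. ∎

Rescaling the variables by positive factors does not affect completeness. So it is enough that some combination of the equations has only positive coefficients, since rescaling turns it into the budget constraint.

## 3 The problem with sector constraints

Divide the securities into $s$ sectors of sizes $n_1,\dots,n_s$ and require

$$\sum_{j=1}^{n_i}x_{ij}=1\quad(i=1,\dots,s),\qquad X\ge0. \tag{3.1}$$

This polytope has $n_1\cdots n_s$ vertices. Put $y_i=\sum_j j\,x_{ij}$ and $y=(y_1,\dots,y_s)'$.

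**Lemma 3.1**
On (3.1) there is a complete pair $(q,\mu)$ such that
1) $q=Q(y)+\psi(X)$, with $Q$ a positive definite quadratic form and $\psi$ linear;
2) $\mu$ is a nonzero linear form in $y$;
3) $\lambda_v=\ell(v)$, where $\ell$ is a linear form in $y$.

**Proof**
For $s=1$ take $q=y^2+\sum_j j^2x_j$, $\mu=y$ and $\ell=4y$. At the $i$-th vertex, the $j$-th component of $\nabla q-\ell\nabla\mu$ is $(j-i)^2-i^2$. This is minimal only for $j=i$, which gives (2.1).

Now let $(q_1,\mu_1,\ell_1)$ belong to the first $s-1$ sectors, and let $(q_2,\mu_2,\ell_2)$ be the triple just constructed for the last sector. For $\varepsilon,\eta>0$ put

$$q=q_1+\varepsilon\ell_1\mu_2+\varepsilon\eta q_2,\qquad \mu=\mu_1+\varepsilon\mu_2,\qquad \ell=\ell_1+\eta\ell_2. \tag{3.2}$$

The part of $\nabla q-\ell\nabla\mu$ in the last sector is exactly $\varepsilon\eta(\nabla q_2-\ell_2\nabla\mu_2)$. The remaining part is
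$$\nabla q_1-\ell_1\nabla\mu_1+\varepsilon\mu_2\nabla\ell_1-\eta\ell_2\nabla\mu_1.$$
So all vertices are sharp if $\varepsilon$ and $\eta$ are small. The new quadratic form is $Q_1+\varepsilon\ell_1y_s+\varepsilon\eta y_s^2$. For fixed $\eta$ it is positive definite once $\varepsilon$ is small enough. ∎

**Theorem 3.1**
If $n_1+\dots+n_m=n$ with all $n_i\ge1$, then $K(n,m)\ge n_1\cdots n_m-2$. Hence equality holds in (1.4) for $m=1,2$. For fixed $m$ and $n\to\infty$,

$$(1-o(1))\frac{n^m}{m^m}\le K(n,m)\le(1+o(1))\frac{n^m}{2^{m-1}m!}. \tag{3.3}$$

**Proof**
Apply lemmas 3.1 and 2.2 with $s=m$. For the last two statements take the sectors as equal as possible and use (1.3). In particular $\Phi(n,1)=n$ and $\Phi(n,2)=\lfloor n^2/4\rfloor$. ∎

## 4 The maximal number of kinks under three constraints

For $m=3$, sectors give about $n^3/27$ kinks, whereas (1.4) allows about $n^3/24$. We need another polytope. Put $t_j=4^j$ and let $P_n$ be given by

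$$\sum_{j\text{ odd}}x_j=1,\qquad\sum_{j\text{ even}}x_j=1,\qquad\sum_{j=1}^n(-1)^jt_jx_j=0,\qquad X\ge0. \tag{4.1}$$

Since the $t_j$ are different, every point of $P_n$ has at least three positive coordinates. The vertices correspond to the triples $a<b<c$ of alternating parity, with

$$x_b=1,\qquad x_c=\frac{t_b-t_a}{t_c-t_a},\qquad x_a=1-x_c. \tag{4.2}$$

For odd $a$, the map $(a,b,c)\mapsto\frac12(a+1,b+2,c+3)$ is a bijection onto the increasing triples in $\{1,\dots,\lfloor(n+3)/2\rfloor\}$. For even $a$, the map to $\frac12(a,b+1,c+2)$ does the same with $\lfloor(n+2)/2\rfloor$. So $P_n$ has $\Phi(n,3)$ vertices.

We add the securities one at a time, regarding $P_{n-1}$ as the face $x_n=0$ of $P_n$. Vertices in this face are called old and the others new. Let $E$ be the set of indices $j<n$ with the parity of $n$, and $O$ the set of the other indices $j<n$.

**Lemma 4.1**
Let $w_1,\dots,w_{n-1}$ be positive with $w_{j+1}\ge10t_n^2w_j$. Put

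$$\nu=\sum_{j\in E}w_jx_j-\sum_{j\in O}w_jx_j,\qquad \gamma=t_n\Big(\sum_{j\in E}w_jx_j-\sum_{j\in O}\frac{2w_j}{t_j}x_j\Big). \tag{4.3}$$

For every new vertex $v$ there is a number $\kappa_v$ such that $v$ is the only minimizer on $P_n$ of the linear function

$$v_n\gamma(X)-\nu(X)-\kappa_vx_n. \tag{4.4}$$

**Proof**
Let $v$ correspond to $(a,b,n)$ and put $\theta=t_nv_n$. By (4.2), $\frac34t_b\le\theta\le t_b$, so $\theta>1$. Put $u=2(\theta-1)w_a/t_a$. By (4.1) we may add
$$u\Big(\sum_{j\in O}t_jx_j-\sum_{j\in E}t_jx_j-t_nx_n\Big)$$
to (4.4). For $j<n$ the coefficient of $x_j$ becomes

$$g_j=(\theta-1)\Big(w_j-2w_a\frac{t_j}{t_a}\Big)\quad(j\in E),\qquad g_j=w_j\Big(1-\frac{2\theta}{t_j}\Big)+ut_j\quad(j\in O).$$

In $E$, the number $g_j/(\theta-1)$ equals $-w_a$ for $j=a$. It exceeds $-w_a/8$ for $j\le a-2$ and is positive for $j>a$. So the minimum over $E$ is attained only at $a$.

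In $O$ we have $0<ut_j\le2t_n^2w_a\le w_b/5$. Hence $g_b\le-w_b/2+w_b/5=-3w_b/10$. For $j<b$ we have $g_j\ge-2t_nw_j\ge-w_b/5$, and for $j\ge b+2$ we have $g_j>0$. So the minimum over $O$ is attained only at $b$.

Choose $\kappa_v$ so that the coefficient of $x_n$ equals $g_a$. By the first two equations of (4.1), the minimizers are the points of $P_n$ supported on $\{a,b,n\}$. The only such point is $v$. ∎

**Lemma 4.2**
For every $n\ge3$ and $\Gamma>1$ there is a complete pair on $P_n$ with $q$ strictly convex and
$$\mu=\sum_{j=1}^n(-1)^jw_jx_j,\qquad w_1>0,\quad w_{j+1}\ge\Gamma w_j.$$

**Proof**
The polytope $P_3$ is a point, so let $n\ge4$. We may assume $\Gamma\ge10t_n^2$. By induction there is such a pair on $P_{n-1}$. Changing the sign of $\mu$ does not affect completeness. We therefore have a complete pair $(q_0,\nu)$ on $P_{n-1}$, with $\nu$ as in (4.3) and $q_0$ strictly convex in $x_1,\dots,x_{n-1}$. Put

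$$q=q_0+Lx_n(\gamma+w_n),\qquad\nu^*=\nu+w_nx_n. \tag{4.5}$$

We choose first $L$ and then $w_n\ge\Gamma w_{n-1}$ sufficiently large.

*New vertices.* Put $\xi=L(\gamma(v)+\kappa_v)$ and $\lambda=L+\xi/w_n$. With $e_n$ the last unit vector,
$$\nabla q(v)-\lambda\nabla\nu^*=L\big(v_n\nabla\gamma-\nabla\nu-\kappa_ve_n\big)+\nabla q_0(v)-\frac{\xi}{w_n}\nabla\nu.$$
By lemma 4.1 the first term satisfies the inequalities (2.1). It dominates the second term for large $L$, independently of $w_n$. The third term tends to zero as $w_n\to\infty$. So $v$ is sharp.

*Old vertices.* Keep the values $\lambda_v$, and take $L$ larger than all of them. Then
$$\nabla q(v)-\lambda_v\nabla\nu^*=\nabla q_0(v)-\lambda_v\nabla\nu+\big(L\gamma(v)+(L-\lambda_v)w_n\big)e_n.$$
Inequality (2.1) holds for old vertices $X$ by induction. For new vertices $X$ it holds for large $w_n$, because $x_n>0$.

*Convexity.* Let $H_0$ be the quadratic part of $q_0$. On the hyperplane $\nu^*=0$, with coordinates $x_1,\dots,x_{n-1}$, the quadratic part of $q$ is $H_0-L\nu\gamma/w_n$. This is positive definite for large $w_n$. Hence $q+\beta(\nu^*)^2$ is strictly convex for large $\beta$. Each vertex $v$ remains sharp, with its value of $\lambda$ raised by $2\beta\nu^*(v)$.

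The pair $\big(q+\beta(\nu^*)^2,\ (-1)^n\nu^*\big)$ has the required properties. ∎

**Theorem 4.1**
$K(n,3)=\Phi(n,3)-2$ for all $n\ge4$.

**Proof**
Combine lemmas 4.2 and 2.2 with (1.4). ∎

## 5 Covariance matrices with r factors

A model has $r$ factors if

$$\mathcal C=\operatorname{diag}(d_1,\dots,d_n)+\mathcal F\mathcal F', \tag{5.1}$$

with all $d_j>0$ and $\mathcal F$ an $(n\times r)$-matrix. The case $r=0$ is that of uncorrelated returns. A model is **in general position** if any $m+1$ columns of $\binom{\mathcal A}{M'}$ are linearly independent.

**Theorem 5.1**
Fix $m\ge1$ and $r\ge0$ with $m+r\ge2$, and put $s=\min\{m,\lfloor(m+r)/2\rfloor\}$. The largest number of kinks of a model in general position with $n$ securities, $m$ constraints and $r$ factors is $\Theta(n^s)$.

**Proof**

*Upper bound.* In view of (1.4) it suffices to prove the bound $O(n^{\lfloor(m+r)/2\rfloor})$. Let $X$ be the efficient portfolio at a kink, and $S$ its support. By lemma 2.1, $S$ determines the kink. Moreover $|S|\le m$. Otherwise general position would give a $D$ supported on $S$ with $\mathcal AD=0$ and $M'D=1$, contrary to that lemma.

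Let $A_j$ and $F_j$ be the $j$-th columns of $\mathcal A$ and $\mathcal F'$. The Kuhn-Tucker conditions give multipliers $\lambda$ and $U$ with

$$2d_jx_j=\max\{0,\ \lambda\mu_j-U'A_j-2F_j'\mathcal F'X\}. \tag{5.2}$$

The points $(A_j,\mu_j,F_j)$ have first coordinate 1, so they lie in an affine space of dimension $m+r$. By (5.2), $S$ is cut off from them by an open half-space.

K.L. Clarkson and P.W. Shor (1989) show that, for fixed $k$ and $d$, half-spaces cut off $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $k$ from $n$ points in $\mathbb R^d$. Such subsets are strictly separable and so survive a small perturbation of the points. The bound therefore applies to our points, whatever their position.

*Lower bound.* Take $s$ sectors, as equal as possible, with $n-m+s$ securities in total. Let $q=Q(y)+\psi$ and $\mu$ be as in lemma 3.1. Write $Q(y)=|\mathcal Sy|^2$ and $\mu=2h'\mathcal Sy$, with $\mathcal S$ an invertible $(s\times s)$-matrix and $h\ne0$. After an orthogonal transformation all components of $h$ are positive. Put

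$$z=\mathcal Sy+Lh\sum_jx_{1j},\qquad\tilde q=|z|^2,\qquad\tilde\mu=L\mu-\psi. \tag{5.3}$$

On the polytope (3.1) we have, up to a constant,
$$\tilde q-\Big(1+\frac{\lambda_v}L\Big)\tilde\mu=q-\lambda_v\mu+\frac{\lambda_v}L\psi.$$
For large $L$, therefore, every vertex is sharp for $(\tilde q,\tilde\mu)$ at a positive value. Also $z>0$ on the polytope.

The form $\tilde q$ has $s$ factors. We trade $e=\max\{0,s-r\}$ of them for constraints; note that $s+e\le m$. For $i\le e$, introduce a security $x_i^*$ and the constraint $x_i^*=z_i$. Introduce $m-s-e$ further securities, each constrained to equal 1. There are now $n$ securities and $m$ independent constraints. The polytope is affinely the same as before, and on it
$$\tilde q=\sum_{i\le e}(x_i^*)^2+\sum_{i>e}z_i^2.$$
After a small multiple of $X'X$ is added, the right-hand side has the form (5.1).

Add together the sector equations, the $m-s-e$ last equations, and a small positive multiple of the equations $x_i^*-z_i=0$. All coefficients of the result are positive. Rescaling makes it the budget constraint and preserves (5.1).

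Every vertex has exactly $m$ positive coordinates. A small change of $M$ and of the other rows of $\mathcal A$ therefore only moves the vertices slightly, and it preserves sharpness. In this way we reach general position. By lemma 2.2 there are at least $\lfloor(n-m+s)/s\rfloor^s-2$ kinks. ∎

**Remark 5.1**
In general position, uncorrelated returns thus allow order $n^{\lfloor m/2\rfloor}$ kinks for $m\ge2$. The full order $n^m$ is reached if and only if $r\ge m$.

## 6 The portfolio selection problem with repeated securities

Let $\mathcal A$, $B$ and $M$ be given, and let $I=\mu(P)$ be an interval of positive length. A **repetition** is a model with the same $B$ in which each column of $\binom{\mathcal A}{M'}$ occurs one or more times and no other column occurs. Its covariance matrix may be any positive definite matrix.

Adding the holdings in the copies of each security maps vertices of the repeated polytope to vertices of $P$. So the kinks of a repetition lie in the set $\Lambda$ of vertex levels of $P$ interior to $I$.

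We call a function on a compact interval **admissible** if it is continuous, convex and increasing, and consists of finitely many arcs of parabolas without real zeros. Every efficient frontier with more than one point is admissible. Indeed, along an arc the efficient portfolio is $X_0+\alpha D$ with $D\neq 0$. Its components sum to 1 for all real $\alpha$, so its variance never vanishes.

**Theorem 6.1**
Let $f_0$ be admissible and differentiable on $I$. There is an $\varepsilon>0$ such that every function

$$f(t)=f_0(t)+\sum_{\alpha\in\Lambda}\delta_\alpha\max\{0,t-\alpha\},\qquad0\le\delta_\alpha\le\varepsilon, \tag{6.1}$$

is the efficient frontier of a repetition. In particular every subset of $\Lambda$ is the set of kinks of a repetition.

**Theorem 6.2**
Let $m=1$. A function on $I$ is the efficient frontier of a repetition if and only if it is admissible and all its kinks are among $\mu_1,\dots,\mu_n$.

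The proofs use two lemmas. Let $f$ be admissible. Choose nodes $\alpha_0<\dots<\alpha_N$, including both endpoints, such that $f$ is quadratic between consecutive nodes. Let $\lambda_l^-\le\lambda_l^+$ be the one-sided derivatives at $\alpha_l$; at an endpoint both denote the existing one. Put

$$T_l^\pm(t)=f(\alpha_l)+\tfrac12\lambda_l^\pm(t-\alpha_l). \tag{6.2}$$

The trapezoidal rule is exact for $f'$ on each arc, so $T_{l-1}^+(\alpha_l)=T_l^-(\alpha_{l-1})$.

**Lemma 6.1**
There is a positive definite matrix $(G_{lk})$ with

$$G_{ll}=f(\alpha_l),\qquad G_{l,l\pm1}=T_l^\pm(\alpha_{l\pm1}),\qquad G_{lk}>\max\{T_l^-(\alpha_k),T_l^+(\alpha_k)\}\ \text{ for }|k-l|\ge2. \tag{6.3}$$

For fixed nodes it depends continuously on the numbers $f(\alpha_l)$ and $\lambda_l^\pm$.

**Proof**
The function $\sigma=\sqrt f$ is strictly convex on each arc, and its derivative does not drop at the nodes. So it is strictly convex. Put $\sigma_l=\sigma(\alpha_l)$. The lines $h_l^\pm=T_l^\pm/\sigma_l$ support $\sigma$ at $\alpha_l$. Since $f$ is increasing,
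$$\rho_i:=h_{i-1}^+(\alpha_i)/\sigma_i=h_i^-(\alpha_{i-1})/\sigma_{i-1}$$
lies in $(0,1)$. Define

$$G_{ll}=\sigma_l^2,\qquad G_{lk}=G_{kl}=\sigma_l\sigma_k\min_{l<i\le k}\rho_i\quad(l<k). \tag{6.4}$$

For $0<u<1$, cut the sequence $0,\dots,N$ between $i-1$ and $i$ whenever $\rho_i\le u$. Let $\mathcal J_u$ be the corresponding block diagonal matrix with blocks of ones. It is positive semidefinite, and it is the identity for $u\ge\max\rho_i$. Hence $(G_{lk}/\sigma_l\sigma_k)=\int_0^1\mathcal J_u\,du$ is positive definite.

The equalities in (6.3) are clear. Let $k\ge l+2$, $h=h_l^\pm$ and $c=h(\alpha_k)/\sigma_k<1$. We must show that $c<\rho_i$ for $l<i\le k$, and we may assume $c>0$. The convex function $c\sigma-h$ is negative at $\alpha_l$ and zero at $\alpha_k$. So $c\le h(\alpha_i)/\sigma_i$, strictly if $i<k$.

Next, $h_{i-1}^+$ has at least the slope of $h$, and at $\alpha_{i-1}$ it has at least the value of $h$. So $h(\alpha_i)/\sigma_i\le\rho_i$, strictly if $l<i-1$. Since $k\ge l+2$, one of these two inequalities is strict. The case $k\le l-2$ is symmetric. ∎

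**Lemma 6.2**
Let $f$ be defined on $I$. For each node choose $X^l\in P$ with $\mu(X^l)=\alpha_l$, and a vector $R^l$ with $(R^l)'X=\mu(X)-\alpha_l$ on $P$. Define the vector $g_l$ by
$$g_{lj}=f(\alpha_l)+\tfrac12\max\{\lambda_l^-R_j^l,\ \lambda_l^+R_j^l\}.$$
If

$$g_l'X^k\le G_{lk}\qquad\text{for all }l,k, \tag{6.5}$$

then $f$ is the efficient frontier of a repetition.

**Proof**
We represent centred returns by Euclidean vectors, so that covariances are inner products. Let $p^0,\dots,p^N$ be linearly independent vectors with Gram matrix $G$. For all $k$ and $j$, let $\hat p_j^k$ be the vector in their span with
$$\langle p^l,\hat p_j^k\rangle=g_{lj}+G_{lk}-g_l'X^k\qquad(l=0,\dots,N).$$
Comparing inner products gives $\sum_jX_j^k\hat p_j^k=p^k$. Take orthonormal vectors $e_j^k$ orthogonal to that span. Give copy $k$ of security $j$ the return vector
$$p_j^k=\hat p_j^k+e_j^k-\sum_iX_i^ke_i^k.$$
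Then $\sum_jX_j^kp_j^k=p^k$, and $\langle p^l,p_j^k\rangle\ge g_{lj}$ by (6.5).

Suppose that $\sum c_j^kp_j^k=0$. The components along the $e_j^k$ give $c^k=\beta_kX^k$ for some numbers $\beta_k$. Then $\sum\beta_kp^k=0$, so all $\beta_k$ vanish. The covariance matrix is therefore positive definite.

Let $t=(1-u)\alpha_{l-1}+u\alpha_l$ with $0\le u\le1$. Hold $(1-u)X^{l-1}$ in the copies numbered $l-1$ and $uX^l$ in the copies numbered $l$. This portfolio is feasible, has mean $t$, and has return vector $p=(1-u)p^{l-1}+up^l$. By (6.3),

$$|p|^2=(1-u)T_{l-1}^+(t)+uT_l^-(t)=f(t). \tag{6.6}$$

Consider any feasible portfolio with mean $t$. Let $\tilde p$ be its return vector and $X\in P$ its total holdings. For every $i$,
$$\langle p^i,\tilde p\rangle\ge g_i'X\ge T_i^\pm(t).$$
By (6.6), $\langle p,\tilde p\rangle\ge|p|^2$, so $|\tilde p|\ge|p|$. Thus $f$ is the minimum variance on all of $I$. Being increasing, it is the efficient frontier. ∎

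Two cases of (6.5) follow at once from (6.3).

(i) If $\lambda_l^-=\lambda_l^+$, then $g_l'X^k=T_l^\pm(\alpha_k)\le G_{lk}$ for all $k$.

(ii) If $k\ge l$ and $R^l\ge0$ on the support of $X^k$, then $g_l'X^k=T_l^+(\alpha_k)\le G_{lk}$. The same holds with $T_l^-$ if $k\le l$ and $R^l\le0$ on that support.

**Proof of theorem 6.2**
Necessity was shown above. For sufficiency include all $\mu_j$ among the nodes, and take $R^l=M-\alpha_l\mathbf 1$. If $\alpha_k$ is one of the $\mu_j$, let $X^k$ consist of one security with that mean. Otherwise mix two securities with the nearest means on either side of $\alpha_k$. If $\alpha_l$ is one of the $\mu_j$, then (ii) applies for all $k$. At the other nodes (i) applies. ∎

**Proof of theorem 6.1**
Let $v$ be a vertex at level $\alpha\in\Lambda$. Let $c_j=1$ if $v_j=0$, and $c_j=0$ otherwise. The function
$$\varphi(t)=\min\{c'X\mid X\in P,\ \mu(X)=t\}$$
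is convex and piecewise linear. It vanishes at $\alpha$ and is positive elsewhere, so its slopes at $\alpha$ satisfy $s^-<0<s^+$. Linear programming duality gives vectors $r^\pm\ge0$ with
$$(r^\pm)'X=c'X-s^\pm(\mu(X)-\alpha)\qquad(X\in P).$$
For small $\eta>0$ let $X^\pm$ attain $\varphi(\alpha\pm\eta)$. Then $r^\pm$ vanishes on the supports of $v$ and of $X^\pm$. Hence
$$R=\frac{r^--r^+}{s^+-s^-}$$
satisfies $R'X=\mu(X)-\alpha$ on $P$. It is zero on the support of $v$, nonnegative on that of $X^+$, and nonpositive on that of $X^-$.

As nodes take the endpoints of $I$, the junctions of the arcs of $f_0$, and the points $\alpha-\eta,\alpha,\alpha+\eta$ for $\alpha\in\Lambda$. Choose $\eta$ so small that these triples are disjoint and each consists of consecutive nodes. Assign $X^-,v,X^+$ to each triple, and $R$ to its middle node. Choose the remaining $X^l$ and $R^l$ in any way allowed by lemma 6.2.

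None of these choices depends on the $\delta_\alpha$. For small $\varepsilon$ the function (6.1) is admissible. By (i) and (ii), only the case $\alpha_l\in\Lambda$, $|k-l|\ge2$ of (6.5) remains. If all $\delta_\alpha=0$, that inequality is strict by (6.3). By continuity it persists for small $\varepsilon$. ∎

**Corollary 6.1**
For all $n>m\ge1$, the largest number of kinks of a model with $m$ constraints and $n$ different columns in $\binom{\mathcal A}{M'}$ is $\Phi(n,m)-2$. The total number of securities is unrestricted here.

**Proof**
Such a model is a repetition of one with $n$ securities, which gives the upper bound. Conversely, take a polytope of dimension $n-m$, defined by $n$ inequalities, with $\Phi(n,m)$ vertices. Use its slacks as variables. Since it is bounded, a positive combination of the slacks is constant, so rescaling gives the form (1.1). Choose $M$ with different entries and with different values at all vertices. Now apply theorem 6.1 with all $\delta_\alpha>0$. ∎

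**Remark 6.1**
The restriction to small jumps in theorem 6.1 cannot be dropped. Take two sectors of two securities each, with vertex levels $0,1,2,3$. Suppose that a repetition has kinks at 1 and 2, with efficient portfolios $X$ and $Y$. Split $Y-X=D_1+D_2$ by sectors. By lemma 2.1 we may number these parts so that $M'D_1=2$ and $M'D_2=-1$. Both are feasible directions at $X$. If $\lambda^\pm$ are the one-sided derivatives of $f$ at 1, convexity gives
$$f(2)\ge f(1)+\nabla\sigma^2(X)'(D_1+D_2)\ge f(1)+2\lambda^+-\lambda^-.$$
For (6.1) this means $\delta_1\le f_0(2)-f_0(1)-f_0'(1)$.

**Remark 6.2**
Nor can the repetitions be dropped. Let $P$ be a polygon whose vertex levels are all different, drawn with $\mu$ increasing upward. Suppose that three vertices at interior levels lie, in order of level, on its left, right and left side. The horizontal derivative of $\sigma^2$ is affine and strictly increasing to the right. Three kinks would make it nonnegative at both left vertices, hence on the segment between them, and nonpositive at the right vertex. This is impossible.

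## 7 Relations with statements in the literature

For $m=1$ the necessity of equal expected returns at a kink is due to P.H. Dybvig (1984). J. Vörös (1987), KSV, and J. Vörös, J. Kriens and L.W.G. Strijbosch (1999) give conditions for a given corner portfolio to be a kink. Theorem 6.2 is a converse to Dybvig's condition. When securities may be repeated, the means impose no further restriction on a frontier that extends over their whole range.

Exponentially long parametric paths are known when the number of constraints grows with the dimension. See K.G. Murty (1980) for linear programming, and B. Gärtner, M. Jaggi and C. Maria (2012) and J. Mairal and B. Yu (2012) for quadratic programming. T. Schmelzer and T. Hastie (2026) describe the correspondence between Lasso paths and Markowitz's algorithm. The bends of such a path are corner portfolios and need not be kinks.

Adding a block of variables on a much smaller scale, as in (3.2), is an idea from these constructions and from the deformed products of N. Amenta and G.M. Ziegler (1999). Theorem 3.1 in particular is close to the dual form of the example of Mairal and Yu. Lemma 3.1 also controls the rank, which section 5 requires. The block decomposition in lemma 6.1 is the usual one for ultrametric matrices.

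For fixed dimension $n-m$, the linear programs of Amenta and Ziegler already give the right order of $K(n,m)$, by the argument of lemma 2.2. For fixed $m\ge2$ linear objectives cannot do so. The dual polyhedron $\{(U,\lambda)\mid\mathcal A'U+\lambda M\le c\}$ lies in $\mathbb R^{m+1}$, so a parametric linear program has only $O(n^{\lceil m/2\rceil})$ breakpoints. The variance produces order $n^m$ kinks.

Theorem 4.1 also contrasts with a result on the simplex method. J. Pfeifle and G.M. Ziegler (2004) prove that an increasing edge path on a six-dimensional polytope with nine facets has at most 29 vertices. Our efficient portfolios for $n=9$, $m=3$ pass through all $\Phi(9,3)=30$ vertices in order of increasing return, so they must leave the edges of $P$. Whether equality holds in (1.4) for all $n$ when $m\ge4$ remains open.

## References

Amenta N. and Ziegler G.M. (1999), Deformed products and maximal shadows of polytopes, Contemporary Mathematics 223, p. 57-90.

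Clarkson K.L. and Shor P.W. (1989), Applications of random sampling in computational geometry, II, Discrete & Computational Geometry 4, p. 387-421.

Dybvig P.H. (1984), Short sales restrictions and kinks on the mean variance frontier, Journal of Finance 39, p. 239-244.

Gärtner B., Jaggi M. and Maria C. (2012), An exponential lower bound on the complexity of regularization paths, Journal of Computational Geometry 3, p. 168-195.

Kriens J., Strijbosch L.W.G. and Vörös J., Differentiability properties of the efficient (μ, σ²)-set in the Markowitz portfolio selection method, Tilburg University.

Mairal J. and Yu B. (2012), Complexity analysis of the Lasso regularization path, Proceedings of the 29th International Conference on Machine Learning.

McMullen P. (1970), The maximum numbers of faces of a convex polytope, Mathematika 17, p. 179-184.

Murty K.G. (1980), Computational complexity of parametric linear programming, Mathematical Programming 19, p. 213-219.

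Pfeifle J. and Ziegler G.M. (2004), On the monotone upper bound problem, Experimental Mathematics 13, p. 1-11.

Schmelzer T. and Hastie T. (2026), The critical line algorithm and the constrained LASSO: one curve, two literatures, arXiv:2609.25704.

Vörös J. (1987), The explicit derivation of the efficient portfolio frontier in the case of degeneracy and general singularity, European Journal of Operational Research 32, p. 302-310.

Vörös J., Kriens J. and Strijbosch L.W.G. (1999), A note on the kinks at the mean variance frontier, European Journal of Operational Research 112, p. 236-239.
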